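\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Non-geometric Utility Ghost:\\ Exact ties and a plateau in the votes--seats curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility Ghost is a redistricting game in which two parties alternately assign voters to districts.
We study it without geometric constraints, for $k$ districts of $2m+1$ voters with known preferences.
Mixon and Villar proved that an evenly split electorate produces a tie when $k$ is even and $m>7k$.
We remove the condition on $m$.
We also show that the electorate need not be evenly split: if each party has at least $3n/7+2m+4k$ of the $n$ voters, then optimal play gives the first player exactly $\lceil k/2\rceil$ seats.
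In particular, for odd $k\geq15$ and large $m$, a minority party can take control of the legislature by moving first.
The fraction $3/7$ cannot be replaced by $2/5$.
\end{abstract}

\section{Introduction}

A party that draws the district map can turn a modest share of the vote into a large share of the seats.
It can \textbf{pack} opposing voters into districts they would win anyway, and it can \textbf{crack} the rest across districts they will lose.
One proposed remedy is to have both parties draw the map together, under rules that let each counteract the other.
Examples include the fair division scheme of Landau, Reid and Yershov~\cite{LandauRY:09}, the I-cut-you-freeze protocol of Pegden, Procaccia and Yu~\cite{PegdenPY:17}, the cut-and-choose mechanism of Tucker-Foltz~\cite{TuckerFoltz:18}, and the bisection protocol of Ludden, Swamy, King and Jacobson~\cite{LuddenEtal:22}.
The first question to ask of such a protocol is how it converts votes into seats under optimal play, especially when the election is close.

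In the \textit{Utility Ghost} protocol of Mixon and Villar~\cite{MixonV:18}, the parties build the map one voter at a time.
Suppose there are $k$ districts of $2m+1$ voters, with no geometric constraints.
The main theorem of~\cite{MixonV:18} says that the game is a tie if $k=2j$, the parties have exactly the same number of voters, and $m>14j$.
The second player secures the tie by mirroring; the condition on $m$ comes from the harder task of securing it for the first player.
Liang and Amenta~\cite{LiangA:24} later considered unequal parties.\footnote{They quote the theorem of~\cite{MixonV:18} without its condition on $m$, but the argument they recall is the mirroring strategy, which only protects the second player.}
They showed that a minority party moving first can win $q$ districts with $2q(m+1)$ voters, and that it needs about $2q(1-\frac{q}{k+q})(m+1)$ voters to do so.
For $q=k/2$, the former quantity is more than half of the electorate, and the latter is about a third.
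Together, these works leave open whether the balanced game is always a tie, and they place the vote share needed for half of the seats anywhere between about $1/3$ and $1/2$.

In this paper, we prove that the balanced game is a tie for every even $k$ and every $m$.
In fact, the smaller party can always secure its proportional number of seats, rounded down.
We then show that when $k$ and $m$ are both large, the vote share needed for half of the seats lies between $0.4025-o(1)$ and $3/7+o(1)$, where $3/7\approx0.4286$.
Thus, the votes--seats curve is exactly flat from about 43 to about 57 percent of the vote.
On this range, our result confirms the conjecture in~\cite{LiangA:24} that the game favors large minorities.
It also shows that for odd $k$, control of the legislature on this range is decided by the order of play.
Section~2 fixes the model and gives examples, Section~3 states and proves our theorem, and Section~4 lists some remaining questions.

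\section{Utility Ghost without geometry}

We use the balls-and-bins formulation from~\cite{MixonV:18}.
Fix integers $k\geq2$ and $m\geq0$.
There are $k$ bins of capacity $2m+1$ and $n=k(2m+1)$ balls, of which $w$ are white and $n-w$ are black.
Two players, White and Black, move alternately, and either one may be designated to start.
A move places an unused ball \textit{of either color} in a bin that is not full.
When all balls have been placed, each player wins the bins in which his color has the majority, and each wants as many bins as possible.
We call this the \textbf{$(k,m,w)$-redistricting game}.
The $(j,m)$-balanced game of~\cite{MixonV:18} is the case $k=2j$, $w=n/2$.

The difficulty for White is that Black can spend white balls.
Here is a sample play with $(k,m,w)=(4,1,6)$ in which White starts:
\begin{align*}
(\circ,-,-,-)
&\stackrel{B}{\longrightarrow}(\circ,\bullet,-,-)
\stackrel{W}{\longrightarrow}(\circ,\bullet,\circ,-)
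\stackrel{B}{\longrightarrow}(\circ,{\bullet}{\circ},\circ,-)\\
&\stackrel{W}{\longrightarrow}({\circ}{\circ},{\bullet}{\circ},\circ,-)
\stackrel{B}{\longrightarrow}({\circ}{\circ}{\circ},{\bullet}{\circ},\circ,-)
\stackrel{W}{\longrightarrow}({\circ}{\circ}{\circ},{\bullet}{\circ},{\circ}{\circ},-).
\end{align*}
Black cracks one white ball and packs another, and White needs the very last white ball to secure his second bin.
The next two examples show that the amount of room for error depends on the size of the game.

\subsection{Few districts or small districts}

If $m=0$, then White wins exactly $w$ bins.
If $k=2$, $w=2m$ and White starts, then Black can answer each ball with a ball of the same color in the other bin.
Both bins end with $m$ white balls, and White wins neither.
In both cases, changing a single vote destroys the tie.
Consequently, any theorem that guarantees a tie from a fixed vote share below $1/2$ must include correction terms of order $k$ and of order $m$.

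\subsection{A chamber with 99 seats}

Take $k=99$ and $m=30{,}000$, so that $n=5{,}940{,}099$.
Our theorem implies that if each party has at least $2{,}606{,}153$ voters, which is less than 44 percent of the electorate, then the party that moves first wins exactly 50 seats.
In particular, that party can lose the popular vote by 12 points and still control the chamber.

\section{Theory}

Define a player's \textbf{half} to be $\lceil k/2\rceil$ if he moves first and $\lfloor k/2\rfloor$ if he moves second.

\begin{theorem}[Main result]
\label{thm.main}
The following hold for optimal play in the $(k,m,w)$-redistricting game, whichever player starts.
\begin{itemize}
\item[(a)]
If $k$ is even and $w=n/2$, then each player wins $k/2$ bins.
\item[(b)]
If $\min\{w,n-w\}\geq\frac37n+2m+4k$, then each player wins exactly his half.
\item[(c)]
There is an absolute constant $C$ such that if $w\leq0.4025n-C(k+m)$, then White wins fewer than $\lfloor k/2\rfloor$ bins.
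\end{itemize}
\end{theorem}

The two halves sum to $k$ and the rules treat the colors alike, so the theorem follows from three lemmas.

\begin{lemma}
\label{lem.quota}
If the integer $q$ is at most White's half and $w\geq q(2m+1)$, then White can force at least $q$ bins.
\end{lemma}

\begin{lemma}
\label{lem.plateau}
If $w\geq\frac37n+2m+4k$, then White can force at least his half.
\end{lemma}

\begin{lemma}
\label{lem.converse}
If $C$ is a sufficiently large absolute constant and $w\leq0.4025n-C(k+m)$, then Black can hold White to fewer than $\lfloor k/2\rfloor$ bins.
\end{lemma}

Throughout, $x$ and $b$ denote the current numbers of white and black balls in a bin, and $r^+=\max\{r,0\}$.
The \textbf{lead} of a bin is $x-b$, and the bin is \textbf{tied} if its lead is $0$.
Since the capacity is odd, a tied bin is not full and has $x\leq m$.
Other notation is local to each subsection.

\subsection{Forcing a proportional share}

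We adapt the mirroring strategy of~\cite{MixonV:18} so that it works for either player.
Bins are paired only as the game goes on, and a pair is dissolved when mirroring would erase White's lead.
Call a position \textbf{tidy} if its nonempty bins are divided into
\begin{itemize}
\item
\textbf{singles}, each of which has positive lead, and
\item
\textbf{pairs} $(A,B)$, where $A$ has positive lead, $B$ has the opposite lead, and $B$ contains no more balls than $A$.
\end{itemize}
White \textbf{holds} the singles and the first bin of each pair.
The \textbf{deficit} of a bin is $(m+1-x)^+$.

\begin{lemma}
\label{lem.tidy}
Consider a tidy position in which $X$ white balls have been played and White holds $a$ bins of total deficit $D$.
Then $X+2D\leq a(2m+1)$.
\end{lemma}

\begin{proof}
A single contributes $x+2(m+1-x)^+=\max\{x,2m+2-x\}\leq2m+1$, since $1\leq x\leq 2m+1$.
In a pair, $x_B-b_B=b_A-x_A$ and $x_B+b_B\leq x_A+b_A$, so $x_B\leq b_A$.
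The pair therefore contributes at most
\[
x_A+b_A+2(m+1-x_A)^+
=\max\{x_A+b_A,\ 2m+2-(x_A-b_A)\}
\leq2m+1.
\qedhere
\]
\end{proof}

\begin{table}[t]
\begin{framed}
If White starts, he opens a single. He answers Black's moves as follows.
\begin{enumerate}
\item
Black plays black in an empty bin $B$.
White plays white in an empty bin $A$, forming the pair $(A,B)$.
\item
Black plays white in an empty bin.
That bin becomes a single, and White opens another.
\item
Black plays in a single.
If it is now tied, White plays white in it.
If not, White opens a single.
\item
Black plays in the bin $A$ of a pair $(A,B)$.
White plays the opposite color in $A$, or in $B$ if $A$ is full.
\item
Black plays in the bin $B$ of a pair $(A,B)$.
\begin{enumerate}
\item
If $B$ had fewer balls than $A$ before this move, White plays the opposite color in $B$.
\item
If it had equally many and is not now tied, White plays the opposite color in $A$.
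\item
If it had equally many and is now tied, White plays white in $B$, and both bins become singles.
\end{enumerate}
\end{enumerate}
\end{framed}
\caption{\label{table.quota}White's strategy for Lemma~\ref{lem.quota}. To ``open a single'' is to play white in an empty bin. White abandons the table as soon as the position is tidy with $q$ held bins, regardless of whose turn it is.}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem.quota}]
We may assume $q\geq1$.
White begins by following Table~\ref{table.quota}.
We check that each prescribed move has room and leaves a tidy position.

A tidy position with $a\leq q-1$ held bins and $p$ pairs has $k-a-p$ empty bins.
If White moved second, then $p\leq a$ and $k\geq2q$.
If White moved first, then his first single is still a single, so $p\leq a-1$, and $k\geq2q-1$.
Either way, at least two bins are empty, and $k-p\geq q$.
This takes care of rules 1--3, and it shows that the game cannot end while White follows the table.

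In rule 4, a reply in $A$ restores the lead of $A$.
If $A$ is full, then its lead is odd and nonnegative, hence positive.
In that case $B$ has room, since $A$ had room before Black's move, and White's reply makes the leads opposite again.
For rule 5, note that the numbers of balls in $A$ and $B$ have the same parity.
In 5(a), then, $B$ had at least two fewer balls than $A$, and the reply restores its lead.
In 5(b), $A$ has room, and the two leads end up opposite and nonzero, with unchanged signs.
In 5(c), $B$ is tied and so has room.

Next, we consider the supply of balls.
Each prescribed move leads to a tidy position with at most $q$ held bins.
By Lemma~\ref{lem.tidy}, that position contains at most $q(2m+1)\leq w$ white balls, so a white ball is available whenever one is prescribed.
A black ball is only prescribed in reply to a white ball.
If none is available, then none was available in the preceding tidy position, and so White wins all $k-p\geq q$ bins that were held or empty in that position.

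We may therefore assume that play reaches a tidy position with $q$ held bins, of total deficit $D$.
By Lemma~\ref{lem.tidy}, at least $2D$ white balls remain.
White finishes with the two-for-one count used in~\cite{MixonV:18,LiangA:24}.
On each turn, he plays white in a held bin of positive deficit, choosing the tied one if Black has just tied a held bin.
Such a bin has $b\leq x\leq m$, so it has room, and all held bins have positive lead after the move.
After at most $D$ such moves, no deficit remains, and the two players have used at most $2D$ further white balls.
\end{proof}

\subsection{Forcing half of the bins with three sevenths of the balls}

Mixon and Villar observed that some of the white balls Black tries to waste end up helping White~\cite{MixonV:18}.
We arrange for this to save White a constant fraction of his balls.
White commits to his bins one at a time, so that he can later adopt bins into which Black has cracked white balls.
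He also keeps the committed bins short of a majority until late in the game, so that Black must help to complete a bin before he can pack it.
We account for these effects with a potential function, a standard device in positional games~\cite{ErdosS:73}.

Let $q$ be White's half and put $u=\lceil k/2\rceil$, so that $q\leq u$ and $k-q\leq u$.
White will only play white balls.
We give both players unlimited supplies, allow Black to pass, and show that White obtains $q$ bins with $x\geq m+1$ by the time at most $\frac37n+2m+4k$ white balls have been played.
This suffices, since every play of the actual game is an initial segment of a play of this relaxed game.

Put $\tau=1/\sqrt2$, and for $t\in[\tau,1]$, define
\[
K=K(t)=t^2+(1-t)^2,
\qquad
y=y(t)=2-\frac1t.
\]
Both functions are positive and increasing, both equal $1$ at $t=1$, and
\begin{equation}
\label{eq.identities}
1\leq2t^2\leq1+K,
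\qquad
K+2t^2-1=2t^2y.
\end{equation}
White raises the parameter $t$ according to the following schedule.

\begin{lemma}
\label{lem.schedule}
There exist $\tau\leq t_0\leq\cdots\leq t_q=1$ such that
\[
t_i-t_{i-1}\leq\frac{t_iK(t_i)}{(1+K(t_i))u}\quad(1\leq i\leq q),
\qquad
\sum_{i=1}^qK(t_i)\leq\frac57u+0.42.
\]
\end{lemma}

\begin{proof}
Let $H(t)=\int_t^1\frac{1+K(s)}{sK(s)}\,ds$.
The integrand has antiderivative $2\ln s-\frac12\ln K(s)+\arctan(2s-1)$, so
\[
H(\tau)=\ln2-\tfrac12\ln(2-\sqrt2)+\tfrac\pi8=0.8184\ldots.
\]
For $r\in[0,1]$, let $T(r)=H^{-1}(\min\{r,H(\tau)\})$, and put $t_i=T((q-i)/u)$.
Then $H(t_{i-1})-H(t_i)\leq1/u$.
Since the integrand is decreasing, the first inequality follows.
Next,
\begin{align*}
\int_0^1K(T(r))\,dr
&=\int_\tau^1\frac{1+K(t)}{t}\,dt+K(\tau)\big(1-H(\tau)\big)\\
&=\ln2+\sqrt2-\tfrac32+(2-\sqrt2)\big(1-H(\tau)\big)
=0.7137\ldots<\tfrac57.
\end{align*}
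As $K\circ T$ is nonincreasing, we get $\sum_{i=1}^qK(t_i)\leq\sum_{r=0}^{u-1}K(T(r/u))\leq\frac57u+K(1)-K(\tau)$, and $K(1)-K(\tau)=\sqrt2-1<0.42$.
\end{proof}

White labels each bin \textbf{active}, \textbf{reserve} or \textbf{outside}.
Initially all bins are outside.
In this subsection, the \textbf{held} bins are the active and reserve bins.
The \textbf{stage} $i$ is the number of active bins, and during stage $i$, we take $t=t_i$.
For each bin, write
\[
h=(x-b-1)^+,
\qquad
\mu=m-b,
\]
and let $L$ be the sum of $h$ over all bins that are not active.
If a bin has positive lead, then $0\leq\mu\leq m$, we have $\mu-h=m+1-x$, and the bin has $2\mu-h$ free slots.
An active bin is \textbf{hungry} if $h+1\leq y\mu$.
Table~\ref{table.plateau} gives White's strategy.

\begin{table}[t]
\begin{framed}
On each turn, White applies the first rule that fits.
\begin{enumerate}
\item
If Black has just tied a held bin, White \textbf{repairs} it by playing white in it.
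\item
If fewer than $q$ bins are held, White plays white in an empty bin and labels it reserve.
\item
White advances repeatedly, for as long as $i<q$ and no active bin is hungry.
He then \textbf{feeds} a hungry bin by playing white in it, or \textbf{stops} if there is none.
\end{enumerate}
To \textbf{advance}, White replaces $t$ by the next value in the schedule and then computes
\[
\ell=\min\Big\{\frac Lu,\ ym\Big\},
\qquad
g=\frac{2t^2K}{1+K}\,\ell.
\]
He picks a reserve bin $A$ and an outside bin $B$, each with the largest $h$ in its class.
\begin{itemize}
\item
If $Kb_A+2t^2h_A\geq g$, then $A$ becomes active.
\item
Otherwise, $B$ becomes active and $A$ becomes outside.
\end{itemize}
\end{framed}
\caption{\label{table.plateau}White's strategy for Lemma~\ref{lem.plateau}. Advancing does not place a ball. The ``opening'' lasts until the $q$th use of rule 2.}
\end{table}

\begin{lemma}
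\label{lem.legal}
The moves in Table~\ref{table.plateau} are legal, and every held bin has positive lead after each of them.
White eventually stops, at which point $q$ bins are active and each has $x\geq m+1$.
Furthermore, $L/u\leq\ell+2$ at every advance.
\end{lemma}

\begin{proof}
Tying and repairing a held bin uses no empty bin.
Before the $r$th use of rule 2, there are therefore at most $2r-1$ nonempty bins, or at most $2r-2$ if White started.
Since $r\leq q$, an empty bin is available.
Repairs are legal because tied bins have room.

At an advance, the reserve and outside classes each contain at most $u$ bins, so
\begin{equation}
\label{eq.average}
h_A+h_B\geq L/u\geq\ell.
\end{equation}
If $B$ becomes active, then $2t^2h_A<g\leq2t^2\ell$, so $h_B>0$ and $B$ has positive lead.
Thus held bins have positive lead after each of White's moves.
A hungry bin has $h+1\leq\mu$, that is, $b<x\leq m$, so it has room.
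There are finitely many slots, so White eventually stops.
At that time $i=q$ and $y=1$, and an active bin that is not hungry has $x\geq m+1$.

For the last claim, let $E=L-\sum_{\text{active}}\min\{h,ym\}$.
Call a move of Black \textbf{quiet} if it does not tie a held bin (passes included).
Black makes at most $q$ quiet moves in the opening, so $E\leq q$ when the opening ends.
A tie followed by a repair leaves $E$ unchanged, and advancing does not increase it.
A quiet move increases $E$ by at most $1$, and the ensuing feed decreases it by $1$, because $h+1\leq y\mu\leq ym$.
Hence $E\leq q+1$ at all times.
This gives $L\leq qym+q+1\leq u(ym+2)$, and so $L/u\leq\ell+2$.
\end{proof}

After the opening, assign to each bin the \textbf{cost}
\[
\left\{\begin{array}{ll}
m+1+\max\{K\mu-t^2h,\ (1-2t^2)\mu+t^2h\}&\text{if it is active,}\\[2pt]
t^2h&\text{if it is reserve,}\\[2pt]
\frac12(x+b+1)+(t^2-\frac12)h&\text{if it is outside.}
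\end{array}\right.
\]
An outside bin with positive lead has cost $b+1+t^2h$.
In stage $i$, let $\Phi$ be the total cost of all bins plus $\sum_{r=i+1}^q(m+1+K(t_r)m)$.

\begin{lemma}
\label{lem.round}
A quiet move increases $\Phi$ by at most $t^2$.
A feed decreases $\Phi$ by $t^2$.
A tie followed by a repair does not increase $\Phi$.
\end{lemma}

\begin{proof}
Any ball increases the cost of a reserve or outside bin by at most $t^2$, since $t^2\geq\frac12$.
In an active bin, a white ball increases $h$ by $1$, and so increases the cost by at most $t^2$.
A quiet black ball in an active bin decreases both $h$ and $\mu$ by $1$.
This changes the two terms of the maximum by $-(1-t)^2$ and $t^2-1$, neither of which is positive.

By~\eqref{eq.identities}, the first term of the maximum exceeds the second by $2t^2(y\mu-h)$.
In a hungry bin, the first term therefore attains the maximum both before and after a feed, and the cost drops by $t^2$.

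Finally, a tie and its repair leave $h=0$ and decrease $\mu$ by $1$.
When $h=0$, a reserve bin costs $0$ and an active bin costs $m+1+K\mu$.
\end{proof}

The next lemma is the heart of the argument.
Raising $t$ increases the cost of the inactive bins, and White recovers the increase through his choice between $A$ and $B$.

\begin{lemma}
\label{lem.advance}
Put $\Delta=t_i-t_{i-1}$.
Advancing to stage $i$ increases $\Phi$ by at most $2+(2q+m)\Delta$.
\end{lemma}

\begin{proof}
Write $t'=t_{i-1}$ and $t=t_i$, and let $K$ and $y$ be evaluated at $t$.
We first raise the parameter while keeping all labels fixed.
For an active bin, the two terms of the maximum can be written as
\[
(1-t)^2\mu+t^2(\mu-h)
\qquad\text{and}\qquad
\mu-t^2(2\mu-h).
\]
The second is nonincreasing in $t$.
The bin was not hungry at $t'$, so the first increases by
\[
2t'\big(y(t')\mu-h\big)\Delta+(2\mu-h)\Delta^2\leq2\Delta+2m\Delta^2.
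\]
Lemma~\ref{lem.schedule} gives $\Delta\leq1/(2u)$, so the active bins together increase $\Phi$ by at most $(2q+m)\Delta$.
By Lemmas~\ref{lem.schedule} and~\ref{lem.legal}, the other bins increase $\Phi$ by
\[
(t^2-t'^2)L\leq2t\Delta L\leq\frac{2t^2K}{1+K}\cdot\frac Lu\leq g+2.
\]
It remains to show that relabeling, together with deleting the summand $m+1+Km$, decreases $\Phi$ by at least $g$.

\textbf{Case I:} $A$ becomes active.
The decrease equals
\[
\min\{Kb_A+2t^2h_A,\ Km+(2t^2-1)\mu_A\}.
\]
The first term is at least $g$ by White's rule.
The second is at least $Km$, and $Km\geq g$ by~\eqref{eq.identities} and $\ell\leq m$.

\textbf{Case II:} $B$ becomes active and $A$ becomes outside.
Both bins have positive lead, so the decrease equals
\[
b_B-b_A+\min\{Kb_B+2t^2h_B,\ Km+(2t^2-1)(m-b_B)\}.
\]
By~\eqref{eq.identities} and $2t^2-1\leq1$, this is at least $2t^2\min\{h_B,ym\}-b_A$.
In this case, White's rule gives $b_A<(g-2t^2h_A)/K\leq g/K-2t^2h_A$.
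Using~\eqref{eq.average}, we find that the decrease is at least
\[
2t^2\big(\min\{h_B,ym\}+h_A\big)-\frac gK
\geq2t^2\ell-\frac gK
=g.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.plateau}]
Black makes at most $q$ quiet moves in the opening, so when it ends,
\[
\Phi\leq\frac{k-q}{2}+q+\sum_{i=1}^q\big(m+1+K(t_i)m\big).
\]
Every later quiet move, except the last one, is followed by a feed at an equal or larger value of $t$.
Since $1-\tau<0.3$, Lemmas~\ref{lem.round} and~\ref{lem.advance} show that $\Phi$ grows by at most $1+2q+0.3(2q+m)$ before White stops.

When White stops, $t=1$ and there are no reserve bins.
An active bin then costs $m+1+|m+1-x|\geq x$, and an outside bin costs $\frac12(x+b+1+h)\geq x$.
Hence the number of white balls played is at most $\Phi$.
By Lemma~\ref{lem.schedule}, and since $q\leq u\leq(k+1)/2$ and $k\geq2$,
\begin{align*}
\Phi
&\leq\Big(q+\sum_{i=1}^qK(t_i)+0.3\Big)m+4.1q+\frac k2+1\\
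&\leq\Big(\frac67k+1.58\Big)m+2.55k+3.05
\leq\frac37n+2m+4k.
\qedhere
\end{align*}
\end{proof}

\subsection{Two fifths of the balls are not enough}

Liang and Amenta~\cite{LiangA:24} analyze a strategy in which Black cracks.
Our strategy combines cracking with packing, and it also sets aside bins in which Black can safely discard white balls at half speed.

Put $M=m+1$, $q=\lfloor k/2\rfloor$, $z=\lceil0.305k\rceil$, $p=k-z$ and $\beta=p-q$.
All implied constants below are absolute and independent of $C$.
Since $0\leq w\leq0.805kM-C(k+m)$, we have $k+m\leq kM/C$.
By taking $C$ large, we may therefore assume that $k$ and $m$ are large and that each $O(k+m)$ term below is smaller than $10^{-4}kM$ in absolute value.
The bound on $w$ also gives
\begin{equation}
\label{eq.budget}
w-z(m-1)<qM.
\end{equation}

Black will \textbf{lock} $z$ bins, and the other $p$ bins form the \textbf{pool}.
Let $Z$ be the number of balls in locked bins.
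Let $X$ and $R$ be the numbers of white balls and of free slots in the pool, and let $x_1\geq\cdots\geq x_p$ list the numbers of white balls in the pool bins.
For $v\in[1,\sqrt2]$, define
\[
\theta(v)=(2-v)M,
\qquad
s(v)=p-\beta v,
\qquad
\lambda_i(v)=\min\{1,(s(v)-i+1)^+\},
\qquad
\xi(v)=x_{\lceil s(v)\rceil}.
\]
Note that $0<s(v)\leq q$ and $\sum_i\lambda_i(v)=s(v)$.
Now put
\[
D(v)=\sum_{i=1}^p\lambda_i(v)\big(\theta(v)-x_i\big)^+,
\qquad
F(v)=\frac Z2+X+\Big(1-\frac1{v^2}\Big)R+\frac{2D(v)}{v^2}-2\beta M\ln v.
\]
Informally, $D(v)$ counts the white balls needed to bring the top $s(v)$ pool bins up to level $\theta(v)$.
In particular, $D(1)=0$ exactly when $q$ pool bins contain at least $M$ white balls each.

Adding a white ball to the pool raises one entry of the sorted list by $1$, so it lowers $D(v)$ by some $d\in[0,1]$ and changes $F(v)$ by $(1-2d)/v^2$.
Adding a black ball lowers $F(v)$ by $1-1/v^2\leq1/v^2$.
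Hence
\begin{equation}
\label{eq.lipschitz}
\text{any ball played in the pool lowers $F(v)$ by at most $1/v^2$.}
\end{equation}
Call a pool bin \textbf{$v$-harmless} if it is not full and either $x<\xi(v)$ or $x\geq\theta(v)$.
Playing white in such a bin amounts to cracking in the first case and packing in the second.
The function $F$ is continuous and piecewise smooth, and we write $F'$ for its right derivative.

\begin{lemma}
\label{lem.harmless}
If $v<\sqrt2$ and no bin is $v$-harmless, then $F'(v)\leq0$.
\end{lemma}

\begin{proof}
Suppressing $v$, let $N=\sum_{i:x_i<\theta}\lambda_i$ and $\delta=(\theta-\xi)^+$.
The right derivative of $D$ is $-MN-\beta\delta$.
Every pool bin that is not full has $\xi\leq x_i<\theta$, and so it has at most $2M-x_i=vM+(\theta-x_i)\leq vM+\delta$ free slots.
Weight these two bounds by $\lambda_i$ and $1-\lambda_i$ and sum.
Since $\sum_i(1-\lambda_i)=\beta v$, we obtain
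\[
R\leq vMN+D+\beta v(vM+\delta).
\]
Therefore
\[
F'(v)=\frac2{v^3}\Big(R-2D-vMN-\beta v\delta-\beta Mv^2\Big)\leq-\frac{2D}{v^3}\leq0.
\qedhere
\]
\end{proof}

\begin{table}[t]
\begin{framed}
If White has just played in a locked bin and it is not full, Black makes a locking move there.
Otherwise, Black's turn is \textbf{free}, and he proceeds as follows.
\begin{enumerate}
\item
If fewer than $z$ bins are locked, he plays black in an empty bin and locks it.
\item
Otherwise, he finds $v_*\in[1,\sqrt2]$ that minimizes $F(v)-v$.
\begin{enumerate}
\item
If $v_*<\sqrt2$, he plays white in a $v_*$-harmless bin.
\item
If $v_*=\sqrt2$, he makes a locking move in a locked bin that is not full.
\end{enumerate}
\end{enumerate}
\end{framed}
\caption{\label{table.converse}Black's strategy for Lemma~\ref{lem.converse}. A ``locking move'' in a bin plays white if $b-x\geq2$ and plays black otherwise. The ``opening'' lasts until the first free turn at which $z$ bins are locked.}
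\end{table}

Black follows Table~\ref{table.converse} until all $z$ locked bins are full or one color runs out.
Up to that moment, his moves are legal.
Indeed, the unlocked bins receive at most $z+1$ balls in the opening, so rule 1 finds an empty bin.
In rule 2(a), minimality gives $F'(v_*)\geq1$, so Lemma~\ref{lem.harmless} supplies a harmless bin.
Also, a locked bin that is not full has $b-x\in\{1,2\}$ on each of White's turns.
It follows that every locked bin always satisfies
\begin{equation}
\label{eq.locked}
0\leq b-x\leq3,
\qquad
x\leq m,
\qquad
b\leq m+2.
\end{equation}

\begin{lemma}
\label{lem.invariant}
From the end of the opening through the moment Black leaves Table~\ref{table.converse}, we have $F(v)\geq0.8053kM$ for every $v\in[1,\sqrt2]$.
\end{lemma}

\begin{proof}
If all bins were empty, then no bin would be harmless for any $v$.
By Lemma~\ref{lem.harmless}, $F$ would then be minimized at $\sqrt2$, where it would equal
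\[
\Big(0.695+(0.695-0.195\sqrt2)(2-\sqrt2)-0.195\ln2\Big)kM+O(k+m).
\]
The coefficient is $0.80541\ldots$.
At the end of the opening, the pool contains at most $z+1$ balls, so~\eqref{eq.lipschitz} gives $\min F\geq0.8054kM-O(k+m)$ at that time.

Let $\Lambda=2(M+k)$ and $\Psi=\min_v\{F(v)-(\Lambda+1)v\}$.
Since $\Lambda=O(k+m)$, it suffices to show that $\Psi$ never drops below its value at the end of the opening.
Consider a free turn that uses rule 2.
The choice of $v_*$ implies that, before Black moves,
\begin{equation}
\label{eq.slack}
F(v)-(\Lambda+1)v\geq\Psi+\Lambda(v_*-v)^+
\qquad\text{for all }v.
\end{equation}
We claim that Black's move raises $F(v)$ by at least $1/v^2-\Lambda(v_*-v)^+$.

In rule 2(b), $F(v)$ rises by $\frac12\geq1/v^2-2(\sqrt2-v)$, as claimed.
In rule 2(a), a single entry $x_i$ of the sorted list rises by $1$, and $D(v)$ falls by $d=\lambda_i(v)\min\{1,(\theta(v)-x_i)^+\}$.
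If $x_i\geq\theta(v_*)$, then $d\leq(\theta(v)-\theta(v_*))^+=M(v_*-v)^+$.
If $x_i<\xi(v_*)$, then $i>\lceil s(v_*)\rceil$, and so $d\leq\lambda_i(v)\leq(s(v)-s(v_*))^+=\beta(v_*-v)^+$.
In both cases, the claim follows because $F(v)$ changes by $(1-2d)/v^2$.

Between this move and the next free turn, at most one ball enters the pool, and balls in locked bins only increase $F$.
Combining the claim with~\eqref{eq.lipschitz} and~\eqref{eq.slack} shows that $\Psi$ does not drop below its value at this free turn, up to and including the next one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.converse}]
Consider the moment at which Black leaves Table~\ref{table.converse}.

\textbf{Case I:} All $z$ locked bins are full.
By~\eqref{eq.locked}, Black wins these bins, and they contain at least $z(m-1)$ white balls.
By~\eqref{eq.budget}, the other white balls are too few to win $q$ bins.

\textbf{Case II:} The white balls have run out.
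White wins only those bins that already contain at least $M$ white balls, and none of these is locked.
If the opening has not ended, there are at most $z+1<q$ such bins.
If it has ended and there are at least $q$ such bins, then $D(1)=0$, and~\eqref{eq.locked} gives
\[
F(1)=Z/2+X\leq w+3z/2<0.8053kM,
\]
contrary to Lemma~\ref{lem.invariant}.

\textbf{Case III:} The black balls have run out.
We show that this is impossible.
It cannot happen in the opening, which uses at most $z(m+2)+z+1<n-w$ black balls.
If it happens later, then every free slot is destined for a white ball.
By~\eqref{eq.locked}, each locked bin will end with at least $m-1$ white balls, so~\eqref{eq.budget} gives $X+R<kM/2$.

Evaluate all quantities at $v=\sqrt2$, where $s\geq0.417k$ and $p-s\leq s$.
We claim that
\[
s\theta-D=\sum_i\lambda_i\min\{x_i,\theta\}\geq X/4.
\]
If $\xi\geq0.3M$, then the sum is at least $0.3Ms\geq kM/8\geq X/4$.
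Now suppose $\xi<0.3M$.
Since $\theta-M/2>0.075M$, every $x\in[\xi,2M]$ satisfies $\min\{x,\theta\}\geq(x+\xi)/4$.
Moreover, $x_i\geq\xi$ when $\lambda_i>0$, and $x_i\leq\xi$ when $\lambda_i<1$.
The sum is therefore at least
\[
\frac14\Big(\sum_i\lambda_ix_i+s\xi\Big)
\geq\frac14\Big(\sum_i\lambda_ix_i+\sum_i(1-\lambda_i)x_i\Big)
=\frac X4,
\]
which proves the claim.
Consequently,
\begin{align*}
F(\sqrt2)
&=\frac Z2+X+\frac R2+D-\beta M\ln2
\leq zM+\frac34(X+R)+s\theta-\beta M\ln2\\
&\leq(0.305+0.375+0.2456-0.1351)kM+O(k+m)
<0.8kM,
\end{align*}
again contrary to Lemma~\ref{lem.invariant}.
\end{proof}

\section{Discussion}

We have shown that without geometric constraints, balanced Utility Ghost is a tie for every even number of districts and every odd district size.
Taking $q=\lfloor kw/n\rfloor$ in Lemma~\ref{lem.quota} shows more generally that a party with at most half of the votes never falls a full seat short of proportionality.
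When $k$ and $m$ are large, however, the game does not respond at all to the margin of a close election.
For even $k$, such an election produces a deadlocked chamber.
For odd $k$, the first move is worth one seat, and that seat decides control.
Explicitly, Theorem~\ref{thm.main}(b) applies to a first player with $(n-1)/2$ voters whenever $k$ is odd and $(2k-28)m\geq55k+7$, which holds for every odd $k\geq15$ once $m\geq416$.
We have not determined the smallest games in which a minority can take control.

We have also not located the edge of the plateau exactly.
Our bounds confine it asymptotically to vote shares between $0.4025$ and $3/7$, and we do not prove that it converges as $k$ and $m$ grow.
Neither strategy appears to be optimal.
In Table~\ref{table.plateau}, White never uses black balls to obstruct packing, and in Table~\ref{table.converse}, Black never forces White to spend balls on repairs.

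Finally, all of our strategies rely on the freedom to place any voter in any district.
Contiguity and compactness requirements limit both packing and cracking, and we do not know how much of the plateau survives them.

\end{document}
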